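# Measuring the Anatomy of Commodity Risk: Thresholds, Exact Errors, and the Price of Latency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Risk Intensity Indices (RIIs) divide commodity risk into micro, market, and macro layers. We ask how accurately this division can be learned from $N$ commodities observed over $T$ periods. Leave-one-out market characteristics are nearly collinear with the latent factors, so individual market sensitivities cannot be estimated consistently unless $T/N\to\infty$. We show that the indices can be estimated even when these sensitivities cannot. The minimax error for the market index, the macro index, and the market share is of order $\log(1+\sqrt{N\log N/T})/\log N$. Consistent estimation is therefore possible exactly when $T\ge N^{1-o(1)}$. With one characteristic we also find the leading constant. Below the threshold, the limiting error is a staircase with steps at $T=N^{1/2},N^{3/4},N^{5/6},\dots$. When $N$ and $T$ are proportional, the error is an explicit multiple of $\log\log N/\log N$. Latency of the factors costs nothing to first order when $T\ll N\log N$. When $T\gg N\log N$, it multiplies the error by a factor that we determine. The estimator requires neither the distributions nor the individual variances of the errors.

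## 1 Introduction

Investors and policymakers often want to know how much of the risk in a commodity market is specific to individual contracts, how much comes from the rest of the sector, and how much is economy-wide. Aslanidis, Bariviera, Kapetanios, Sarafidis and Ventouri (2026), henceforth ABKSV, propose Risk Intensity Indices for this purpose. Each index averages the absolute sensitivity-weighted impact of one layer. They attribute 42.1% of total intensity to the market layer and 29.7% to the macro layer. Their asymptotic theory concerns the sensitivities, and the sampling error of the indices is not studied.

Two features of the indices make this error hard to assess. The market characteristics are leave-one-out averages, which differ from combinations of the latent factors only by noise of order $N^{-1/2}$. In addition, the indices involve absolute values, so errors in the estimated sensitivities do not cancel across commodities. A larger sector thus supplies more sensitivities to average over while making each one harder to estimate. This paper determines the net effect.

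The first feature is familiar from work on peer effects (Manski, 1993; Lee, 2007; Hayes and Levin, 2024). It also arises with granular instruments (Gabaix and Koijen, 2024; Banafti and Lee, 2022), which become weak when no unit is dominant and $N$ is proportional to $T$ (Ramachandran, 2026). That literature concerns coefficients. Jochmans and Weidner (2019) correct the estimated distribution of heterogeneous coefficients, but they require the estimation noise to vanish and the distribution to be smooth.

The second feature is the subject of Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011); see also Polyanskiy and Wu (2019) and Collier, Comminges and Tsybakov (2020). Cai and Low is the closest work. They estimate the average absolute mean of independent normal observations with known variance. They obtain the exact constant when the means are bounded and the noise level is fixed, and the rate when the means are unbounded. We take from this literature the use of best polynomial approximation and moment-matching priors. Here, however, the noise level may diverge or vanish, the error laws are unknown, the sector return is endogenous, and a latent factor links all units.

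Our contribution is threefold. First, we obtain the minimax rate for the market and macro indices and for the market share, and hence the panel length needed for consistency. Second, we obtain the exact asymptotic error in short and proportional panels, where a feasible estimator does as well as one that observes the factors. Third, we show that this equivalence ends in long panels and compute the exact price of latency.

Two arguments make these results possible. The upper bounds combine estimates from disjoint time blocks through U-statistics (Hoeffding, 1948). Products of independent estimates are a standard way to estimate powers, used for example by Collier et al. (2020). We show that they attain the Gaussian constants and tolerate the contamination left by factor estimation. The lower bound with latent factors cannot use the usual product structure. We instead analyse the score one commodity at a time, in the spirit of the cavity method (Talagrand, 2011).

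## 2 Model and Measurement of Risk Intensity

### 2.1 Specification and Indices

Consider one sector with $N$ commodities:

$$r_{it}=\rho_i r_{-i,t}+\alpha_i'x_{it}+\beta_i'y_{it}+\gamma_i'f_t+\varepsilon_{it},\qquad x_{it}=\Lambda_if_t+v_{it}. \tag{1}$$

Here $r_{-i,t}$ and $y_{it}$ are the averages of $r_{jt}$ and $x_{jt}$ over $j\ne i$. The returns and the characteristics $x_{it}\in\mathbb R^{K_x}$ are observed, and $f_t\in\mathbb R^{K_f}$ is latent.

The return equation is that of ABKSV, with the standardised macro term written as $\gamma_i'f_t$ by their spanning condition. We omit their feedback from the sector return to the characteristics, and we do not require the factors to be orthogonal to that return. Our lower bounds hold in any larger model.

Let tildes denote series whose coordinates are standardised to sample mean zero and variance one within each commodity. The aggregate indices are

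$$\mathrm{RII}^{\rm micro}=\frac1{NT}\sum_{i,t}|\alpha_i'\tilde x_{it}|,\quad \mathrm{RII}^{\rm market}=\frac1{NT}\sum_{i,t}|\beta_i'\tilde y_{it}|,\quad \mathrm{RII}^{\rm macro}=\frac1{NT}\sum_{i,t}|\gamma_i'f_t|.$$

The market share $\mathsf S$ is $\mathrm{RII}^{\rm market}$ divided by the sum of the three.

### 2.2 Separation of the Market and Macro Layers

Let bars denote cross-sectional averages. Then

$$\beta_i'y_{it}+\gamma_i'f_t=(\gamma_i+\bar\Lambda_{-i}'\beta_i)'f_t+\beta_i'\bar v_{-i,t}. \tag{2}$$

Only the last term separates the two layers, and its variance is of order $1/N$. Each $\beta_i$ is therefore observed with noise of order $\sqrt{N/T}$. In particular, the rank condition under which ABKSV obtain $\sqrt T$-consistency (their Assumption 5) does not hold in (1).

At this noise level, the $k$th cross-sectional moment of the sensitivities can be learned roughly when $(N/T)^k\ll N$, as in other high-noise problems (Bandeira, Niles-Weed and Rigollet, 2020). The question is then how well $k$ moments determine a mean absolute value.

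Let $P_k$ be the best uniform approximation to $|b|$ on $[-1,1]$ by a polynomial of degree at most $k$, and let $E_k$ be its error. Then $E_{2j+1}=E_{2j}$, $E_0=1/2$, $E_2=1/8$, and $E_4\approx0.0676$. Bernstein proved that

$$\lim_{k\to\infty}kE_k=b_*=\inf_H\ \sup_{b\in\mathbb R}\big||b|-H(b)\big|, \tag{3}$$

where $H$ ranges over real entire functions of exponential type at most one (see Lubinsky, 2007). Numerically, $b_*\approx0.2802$ (Varga and Carpenter, 1987).

## 3 Split-Panel Estimation Framework

Stack $x_{it}$, $v_{it}$, $\alpha_i$ and $\Lambda_i$ over commodities into $x_t$, $v_t$, $\alpha$ and $\Lambda$. Let $\Sigma=\operatorname{Var}(v_t)$, let $\iota$ be the $N$-vector of ones, and set $J=\iota\otimes I_{K_x}$ and $\theta_i=(\gamma_i',\beta_i')'$.

Put $L=\lceil\log N\rceil$ and $m=L^5$. Divide the sample into consecutive blocks I, II, III, $0,1,\dots,m$, each of length $n=\lfloor T/(m+4)\rfloor$.

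**Stage 1: Block Estimates of the Sensitivities**

1. In block I, let $\hat\Lambda$ be $\sqrt N$ times the $K_f$ leading orthonormal eigenvectors of $\sum_tx_tx_t'$.
2. In block II, regress $x_{it}$ on $\hat\Lambda'x_t$. Let $\hat\Sigma_i$ be the second-moment matrix of the residuals, and let $\hat\alpha_i$ be the coefficient from regressing $r_{it}$ on them. With $\hat\Sigma=\operatorname{diag}(\hat\Sigma_i)$, define for every $t$
$$\hat f_t=(\hat\Lambda'\hat\Sigma^{-1}\hat\Lambda)^{-1}\hat\Lambda'\hat\Sigma^{-1}x_t,\qquad z_t=(\hat f_t',\ \bar x_t',\ \hat\alpha'x_t/N)'.$$
3. In block III, regress $\bar r_t$ on $z_t$. Let $\hat\mu$ be the first $K_f+K_x$ coefficients divided by the last.
4. In each block $l=0,\dots,m$, regress $r_{it}$ on $(x_{it},z_t)$. Let $\hat\pi_{il}$ be the coefficient on $z_t$, and set $\hat\theta_{il}=(I,-\hat\mu)\hat\pi_{il}$.

The error in an estimated factor has the same order as the identifying variation in (2). Precision weighting makes that error uncorrelated with the defactored characteristics, as in Gabaix and Koijen (2024).

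The constants $M$, $\Delta$, $\kappa\in(0,1)$, $\sigma_\varepsilon^2\in(0,\Delta]$, $K_x$ and $K_f$ below are fixed and known.

**Assumption 1 (Errors).** The $\varepsilon_{it}$ and $v_{it}$ are mutually independent, centred, and sub-Gaussian with variance proxy $\Delta$. Moreover, $\operatorname{Var}(\varepsilon_{it})\le\sigma_\varepsilon^2$, and $\operatorname{Var}(v_{it})=\Sigma_i$ has eigenvalues in $[1/\Delta,\Delta]$. The laws may otherwise vary with $i$ and $t$.

**Assumption 2 (Factors).** The factors are nonrandom and $\|f_t\|\le\Delta$. Over every window of at least $\sqrt T$ periods, their sample covariance matrix has eigenvalues at least $1/\Delta$.

**Assumption 3 (Coefficients).** $\|\Lambda_i\|,\|\alpha_i\|,|\rho_i|\le\Delta$, $|1-\bar\rho|\ge1/\Delta$, $\|\beta_i\|\le M$ and $\|\gamma_i\|\le\Delta M$.

**Assumption 4 (Identification).** The smallest singular value of $N^{-1/2}(\Sigma^{-1}\Lambda,J,\alpha)$ is at least $1/\Delta$.

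**Assumption 5 (Panel shape).** $N\to\infty$ and $N^\kappa\le T\le N^{2-\kappa}$.

Assumption 4 requires the three components of $z_t$ to weight commodities differently. We call $((f_t),\Lambda,\Sigma,\alpha,\rho)$ the *design*. We take $\Delta$ large enough that some admissible design has $\|\bar\Lambda\|\ge1/\Delta$. For $K_x=1$, define

$$\omega_{\rm obs}=\frac{\iota'\Sigma\iota}{N},\qquad \omega_{\rm lat}=\frac{\iota'\Sigma\iota-\iota'\Lambda(\Lambda'\Sigma^{-1}\Lambda)^{-1}\Lambda'\iota}{N}.$$

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(N^{-D})$ for every $D$, uniformly over indices and over the model. We write $\xi\prec a$, or $\xi=O_\prec(a)$, if $\|\xi\|\le N^\epsilon a$ w.o.p. for every $\epsilon>0$. The letters $c$ and $C$ denote positive constants.

**Proposition 1 (Block Estimates).** *Under Assumptions 1–5, after a change of basis of the factors that depends only on the design and block I,*

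$$\hat\alpha_i-\alpha_i\prec T^{-1/2},\qquad \hat f_t-f_t\prec T^{-1/2}+N^{-1/2},\qquad \hat\theta_{il}=\theta_i+\Gamma_{il}\varepsilon_{i(l)}+O_\prec(T^{-1/2}).$$

*Here $\varepsilon_{i(l)}$ collects the errors of commodity $i$ in block $l$. The matrix $\Gamma_{il}$ depends on the data only through the characteristics and the returns in blocks I–III, and $\|\Gamma_{il}\|^2\le CN/n$ w.o.p.*

*If $K_x=1$ and $\rho$ is known, regress $r_{it}-\rho_ir_{-i,t}$ on $(x_{it},\hat f_t,\bar x_t)$ instead. The same expansion holds, and the row of $\Gamma_{il}$ belonging to $\beta_i$ has squared norm $(1+o(1))N/(n\omega_{\rm lat})$ w.o.p.*

*Proof.* See the Appendix.

**Stage 2: Aggregation into Indices**

Both indices of interest have, exactly or approximately, the form

$$I=\frac1{NT}\sum_{i,t}w_{it}\,|a_{it}'\theta_i|,\qquad\|a_{it}\|\le1.$$

For the market index, take $w_{it}=\|\tilde y_{it}\|$ and $a_{it}=(0',\tilde y_{it}')'/w_{it}$. For the macro index, take $w_{it}=\|\hat f_t\|$ and $a_{it}=(\hat f_t',0')'/w_{it}$, and replace $M$ below by $\Delta^3M$ to allow for the change of basis. We set $0/0=0$.

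Let $U_j(b_1,\dots,b_m)$ be the average of all products of $j$ arguments with distinct indices. For a polynomial $p(b)=\sum_jp_jb^j$, write $p[b_1,\dots,b_m]=\sum_jp_jU_j(b_1,\dots,b_m)$. The estimator is

$$\hat I=\frac1{NT}\sum_{i,t}w_{it}\;p_{it}\big[a_{it}'\hat\theta_{i1},\dots,a_{it}'\hat\theta_{im}\big]. \tag{4}$$

Choose $\varsigma\asymp\sqrt{N/T}$ such that $\sigma_\varepsilon^2\|a_{it}'\Gamma_{il}\|^2\le(m-L^4)\varsigma^2$ w.o.p., which Proposition 1 permits. Fix $\eta\in(0,1/5)$. The polynomials depend on

$$h_{NT}=\frac{N\log N}{T}.$$

- **(a)** If $h_{NT}\to\infty$, take $p_{it}(b)=MP_k(b/M)$ with $k=\lfloor(1-\eta)\log N/\log h_{NT}\rfloor$.
- **(b)** If $h_{NT}$ is bounded, choose $H$ in (3) with error at most $b_*+\eta$, and put $\tau=\sqrt{(1-\eta)\log N}/\varsigma$. Let $p_{it}$ be the Taylor polynomial of degree $k=L^4$ of $H(\tau b)/\tau$ at the pilot value $a_{it}'\hat\theta_{i0}$.

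The micro index is estimated by substituting $\hat\alpha_i$. Each estimate is truncated to the bounded range implied by Assumptions 2 and 3. The share is then computed from the three estimates.

## 4 Results

### 4.1 The Minimax Rate

The minimax error of a target is the infimum, over all estimators, of the largest expected absolute error under Assumptions 1–4.

**Theorem 1 (Estimability of the Risk Decomposition).** *Under Assumptions 1–5, the minimax errors of $\mathrm{RII}^{\rm market}$, $\mathrm{RII}^{\rm macro}$ and $\mathsf S$ are each of exact order*

$$\psi_{NT}=\frac{\log\big(1+\sqrt{N\log N/T}\big)}{\log N},$$

*while that of $\mathrm{RII}^{\rm micro}$ is $o(\psi_{NT})$. Hence the first three can be estimated uniformly consistently if and only if $\liminf\log T/\log N\ge1$.*

*The lower bounds also hold when the design is known and fixed at any admissible value. For the macro index this statement requires $\|\bar\Lambda\|\ge1/\Delta$.*

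*Proof.* See the Appendix.

When $N/T\to c\in(0,\infty)$, the regime considered by ABKSV, the composition of risk is thus consistently estimable although the individual market sensitivities are not.

**Remark 1.** Substituting estimated sensitivities does not achieve this. Let $K_x=1$ and $\beta_i=0$, with known design and $N(0,\sigma_\varepsilon^2)$ return errors. Least squares on $(y_{it},f_t)$ yields an average absolute sensitivity asymptotic to $\sigma_\varepsilon\sqrt{2N/(\pi T\omega_{\rm obs})}$. In proportional panels, the resulting index reports market risk when there is none.

### 4.2 Exact Errors in Short and Proportional Panels

For the exact constants let $K_x=1$. Put $c_i=T^{-1}\sum_t|\tilde y_{it}|$, which is observed, and

$$\Psi=\frac{\mathrm{RII}^{\rm market}}{\bar c}=\frac{\sum_ic_i|\beta_i|}{\sum_ic_i}\in[0,M].$$

Let $\mathcal R$ be the minimax error of $\Psi$.

**Theorem 2 (Exact Minimax Error).** *Let Assumptions 1–5 hold with $K_x=1$.*

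*(i) If $\log T/\log N\to a\in(0,1)$ and $2j<1/(1-a)<2j+2$ for an integer $j\ge0$, then $\mathcal R\to ME_{2j}$.*

*(ii) If $\log T/\log N\to1$ and $T=o(N\log N)$, then*

$$\mathcal R\sim b_*M\,\frac{\log(N\log N/T)}{\log N}.$$

*Both statements remain true when the design, including the factors, is fixed and known.*

*Proof.* See the Appendix.

Table 1 lists the first cases. In its first row the data are asymptotically of no help in the worst case, since the constant guess $M/2$ is minimax.

**Table 1: Asymptotic Minimax Error of the Normalised Market Index**

| Panel length | Error |
|---|---|
| $T=N^a$, $0<a<1/2$ | $M/2$ |
| $T=N^a$, $1/2<a<3/4$ | $M/8$ |
| $T=N^a$, $3/4<a<5/6$ | $0.0676\,M$ |
| $N/T\to c\in(0,\infty)$ | $0.2802\,M\log\log N/\log N$ |

**Remark 2.** The slow rate is due to the absolute value. With $p(b)=b^2$, Proposition 1 and Lemma A.2 estimate $N^{-1}\sum_i\beta_i^2$ with error at most $N^{-1/2+o(1)}$ in proportional panels.

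### 4.3 The Price of Latency in Long Panels

Fix a reference design that satisfies Assumptions 1–4 with $\Delta/2$ in place of $\Delta$. Let $\mathcal R_{\rm obs}$ be the minimax error of $\Psi$ when this design is known. Let $\mathcal R_{\rm lat}$ be the minimax error when $(\Lambda,\Sigma,\rho)$ keep their reference values but the factors and $\alpha$ are unknown.

**Theorem 3 (Price of Latency).** *Let Assumptions 1–5 hold with $K_x=1$ and $T/(N\log N)\to\infty$. Then*

$$\mathcal R_{\rm obs}\sim b_*\sigma_\varepsilon\sqrt{\frac{N}{\omega_{\rm obs}\,T\log N}},\qquad \mathcal R_{\rm lat}\sim b_*\sigma_\varepsilon\sqrt{\frac{N}{\omega_{\rm lat}\,T\log N}}.$$

*The estimator attaining $\mathcal R_{\rm lat}$ uses the design only through $\rho$ and $\omega_{\rm lat}$.*

*Proof.* See the Appendix.

Not observing the factors thus multiplies the error by $\sqrt{\omega_{\rm obs}/\omega_{\rm lat}}$. With one factor and equal variances $\Sigma_i$, this ratio is $\sqrt{1+\bar\Lambda^2/s_\Lambda^2}$, where $s_\Lambda^2$ is the cross-sectional variance of the loadings. Loadings spread evenly over $[0.5,1.5]$ give $\sqrt{13}\approx3.6$. Returns also carry information about the factors, but the lower bound shows that using it cannot reduce the worst-case error to first order.

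## 5 Concluding Remarks

The division of commodity risk between the market and macro layers can be learned once $T\ge N^{1-o(1)}$, and not in shorter panels. Until $T$ reaches the order $N\log N$, the leading error is due to leave-one-out averaging and the absolute value. Observing the macro factors improves it only in longer panels.

The results are asymptotic. The number of blocks was chosen for the proofs and is too large for practical samples, so we draw no numerical conclusion about the estimates of ABKSV. The upper bounds use serially independent errors and exclude feedback from returns to characteristics. We do not determine the constants for several characteristics, at the steps of the staircase, for $T\asymp N\log N$, or for long panels with unknown $\rho$. Theorem 1 gives the rate in all four cases.

## Appendix: Proofs of Theoretical Results

Let $\delta=T^{-1/2}$, so that $1/N\le\delta$. Within a block, write $\langle a,b\rangle=n^{-1}\sum_ta_tb_t'$. Let $X$ denote all the characteristics.

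An average of $n$ independent centred variables with uniformly bounded moments of each order is $O_\prec(n^{-1/2})$, by the Marcinkiewicz–Zygmund and Markov inequalities. Suppose $u_t$ and $u_t^*$ are linear in $(v_t,\varepsilon_t)$, with coefficient vectors $a$ and $a^*$ determined by earlier blocks. Conditionally on those blocks,

$$\langle u,u^*\rangle-\mathbb E\langle u,u^*\rangle\prec\delta\|a\|\|a^*\|,\qquad\langle f,u\rangle\prec\delta\|a\|. \tag{A.1}$$

We use four published facts.

**(F1)** A polynomial of degree $k$ bounded by one on $[-1,1]$ is bounded by $5^k$ on the complex disc $|b|\le2$. This follows from Bernstein's growth inequality (DeVore and Lorentz, 1993, Chapter 4).

**(F2)** If $g$ is entire of exponential type at most one, then $\sup_{\mathbb R}|g'|\le\sup_{\mathbb R}|g|$ (Boas, 1954, Chapter 11).

**(F3)** Let $g$ be analytic and bounded by one inside the ellipse with foci $\pm A$ and semi-axes $A\cosh\eta$ and $A\sinh\eta$. Then $g$ is within $2e^{-k\eta}/(e^\eta-1)$ of a polynomial of degree $k$, uniformly on $[-A,A]$ (Trefethen, 2019, Theorem 8.2).

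**(F4)** For $A>0$ and $k\ge0$ there are symmetric probability measures $\nu_0,\nu_1$ on $[-A,A]$ with equal moments up to order $k$ and $\int|b|\,d(\nu_1-\nu_0)=2AE_k$. Their convolutions with $N(0,1)$ satisfy

$$\chi^2\le e^{A^2/2}\sum_{j>k}\frac{A^{2j}}{j!}\le e^{3A^2/2}\Big(\frac{eA^2}{k+1}\Big)^{k+1}.$$

See Cai and Low (2011, Lemma 1 and the proof of Theorem 3). Odd $k$ follows by symmetry. For $k\le1$, take the point mass at zero and the uniform law on $\{\pm A\}$.

### Proof of Proposition 1

*Reduced form.* Substitute $r_{-i,t}=(N\bar r_t-r_{it})/(N-1)$, do the same for $y_{it}$, and solve for $r_{it}$. This gives (1) with $\bar r_t$ and $\bar x_t$ in place of the leave-one-out averages. The coefficients change by $O(1/N)$, and $\varepsilon_{it}$ is multiplied by $1+O(1/N)$. Since $1/N\le\delta$, we keep the same symbols.

Let $z_t^0=(f_t',\bar x_t',\alpha'x_t/N)'$. Averaging over $i$ gives

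$$\bar r_t=\pi_0'z_t^0+\frac{\bar\varepsilon_t}{1-\bar\rho},\qquad r_{it}=\alpha_i'x_{it}+\pi_i'z_t^0+\varepsilon_{it}+\frac{\rho_i\bar\varepsilon_t}{1-\bar\rho}, \tag{A.2}$$

where $\pi_0=(\bar\theta',1)'/(1-\bar\rho)$ and $\pi_i=(\theta_i',0)'+\rho_i\pi_0$. Hence $\theta_i=(I,-\bar\theta)\pi_i$.

*Block I.* The singular values of $\Lambda/\sqrt N$ lie in $[\Delta^{-2},\Delta]$. We may therefore normalise $\Lambda'\Lambda=NI$, after which $\|\gamma_i\|\le\Delta^3M$.

The matrix $\Lambda\langle f,f\rangle\Lambda'$ has $K_f$ nonzero eigenvalues, all of order $N$. By (A.1), $\Lambda\langle f,v\rangle\prec N\delta$. The net bound for sub-Gaussian matrices gives $\langle v,v\rangle\prec1+N/n$ (Vershynin, 2018, Section 4.4). By the Davis–Kahan theorem, after an orthogonal change of basis,

$$\hat\Lambda-\Lambda\prec\sqrt N\delta.$$

*Block II.* Regressing on $\hat\Lambda'x_t$ is the same as regressing on $f_t+\zeta_t$, where $\zeta_t=(\hat\Lambda'\Lambda)^{-1}\hat\Lambda'v_t$. Call a linear combination of $(v_t,\varepsilon_t)$ *diffuse* if its coefficient vector is $O_\prec(N^{-1/2})$ and its coefficients on commodity $i$ are $O_\prec(\delta)$. Then $\zeta_t$, $\bar v_t$, $\alpha'v_t/N$ and $\bar\varepsilon_t$ are diffuse.

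Up to diffuse terms and linear functions of $f_t+\zeta_t$, the series $x_{it}$ equals $v_{it}$ and $r_{it}$ equals $\alpha_i'v_{it}+\varepsilon_{it}$. By (A.1), the cross-moment of a diffuse series with $f$, $v_i$, $\varepsilon_i$ or any diffuse series is $O_\prec(\delta)$. So are the cross-moments between any two of $f$, $v_i$ and $\varepsilon_i$. Hence $\hat\Sigma_i-\Sigma_i\prec\delta$ and $\hat\alpha_i-\alpha_i\prec\delta$.

Put $W=\Sigma^{-1}\Lambda(\Lambda'\Sigma^{-1}\Lambda)^{-1}$, and let $\hat W$ be its estimate. Then $\hat W-W\prec\delta/\sqrt N$, and for every $t$,

$$\hat f_t-f_t=(\hat W-W)'x_t+W'v_t\prec\delta+N^{-1/2}.$$

*The remaining blocks.* Define

$$\tilde W=\hat W(\Lambda'\hat W)^{-1},\qquad Q=I-\Lambda W',\qquad\tilde Q=I-\Lambda\tilde W'.$$

Then $\tilde W-W\prec\delta/\sqrt N$ and $\tilde Q-Q\prec\delta$. Direct multiplication gives

$$Q\Sigma W=0. \tag{A.3}$$

The series $\check f_t=\tilde W'x_t=f_t+\tilde W'v_t$ satisfies $\hat f_t=(I+O_\prec(\delta))\check f_t$ and $x_t=\Lambda\check f_t+\tilde Qv_t$. Substitution in (A.2) yields

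$$r_{it}=\alpha_i'x_{it}+(\pi_i+O_\prec(\delta))'z_t+\varepsilon_{it}+u_t,\qquad u_t=a'v_t+\frac{\rho_i\bar\varepsilon_t}{1-\bar\rho}.$$

Here $a=-W\pi_{i,f}+O_\prec(\delta/\sqrt N)$, and $\pi_{i,f}$ is the part of $\pi_i$ multiplying $f_t$. All the coefficients are determined by blocks I and II.

Let $J_i'x_t=x_{it}$ and $G=(J_i,J/\sqrt N,\hat\alpha/\sqrt N)$. The regressors span the same space as $\check f_t$ and

$$\xi_t=G'(x_t-\Lambda\check f_t)=G'\tilde Qv_t.$$

By (A.1), $\langle\xi,\xi\rangle=G'Q\Sigma Q'G+O_\prec(\delta)$. The columns of $Q'G-G$ lie in the column space of $\Sigma^{-1}\Lambda$. The columns of $J_i$ are asymptotically orthogonal to those of the matrix in Assumption 4. That assumption therefore bounds the eigenvalues of $\langle\xi,\xi\rangle$ away from zero w.o.p. Assumption 2 does the same for $\langle\check f,\check f\rangle$. By (A.1) and (A.3),

$$\langle\check f,\xi\rangle\prec\delta,\qquad\langle\xi,u\rangle\prec\frac{\delta}{\sqrt N},\qquad\langle\check f,u\rangle\prec\frac{\delta}{\sqrt N}+\frac1N.$$

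The regression of $u$ thus has coefficient $O_\prec(\delta/\sqrt N)$ on $\xi$ and $O_\prec(\delta)$ on $\check f$. Returning to the regressors $(x_{it},z_t)$ multiplies the former by a matrix of norm $O(\sqrt N)$. So $u$ contributes $O_\prec(\delta)$ to $\hat\pi_{il}$. The same change of basis shows that the least-squares matrix applied to $\varepsilon_{i(l)}$ has squared norm at most $CN/n$.

In block III, the same argument without $J_i$ and $\varepsilon_{it}$ estimates $\pi_0$ to within $O_\prec(\delta)$. The last entry of $\pi_0$ is bounded away from zero, so $\hat\mu-\bar\theta\prec\delta$. Multiplying $\hat\pi_{il}$ by $(I,-\hat\mu)$ gives the expansion.

*Known $\rho$.* The series $r_{it}-\rho_ir_{-i,t}$ follows (1) with $\rho=0$, so the last column of $G$ can be dropped. We have

$$Q\Sigma Q'=\Sigma-\Lambda(\Lambda'\Sigma^{-1}\Lambda)^{-1}\Lambda'.$$

Hence the coordinate of $\xi$ belonging to $\iota/\sqrt N$ has second moment $\omega_{\rm lat}+o(1)$, and its cross-moments with the other regressors are $o(1)$. This gives the last claim. ∎

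### Auxiliary Lemmas

**Lemma A.1.** *Let $c_i$ be the time average of the absolute value of a given coordinate of $\tilde y_{it}$. Then w.o.p. $c\le c_i\le1$ for all $i$, and $\mathrm{RII}^{\rm micro}\ge c$.*

*Proof.* Before standardisation the coordinate is $\lambda'f_t$ plus independent noise with variance of order $1/N$, for some vector $\lambda$. Put $s^2=\|\lambda\|^2+1/N$. By Assumption 2 and the moment bound preceding (A.1), w.o.p. its sample variance is at least $cs^2$ and its sample fourth moment is at most $Cs^4$. Hölder's inequality gives, for time averages,

$$\overline{|z|}\ge(\overline{z^2})^{3/2}(\overline{z^4})^{-1/2}.$$

This proves the first claim. Likewise, $x_{it}$ has a well-conditioned sample covariance matrix and bounded sample fourth moments, so $T^{-1}\sum_t|\alpha_i'\tilde x_{it}|\ge c\|\alpha_i\|$. Assumptions 3 and 4 give $N^{-1}\sum_i\|\alpha_i\|\ge\Delta^{-3}$. ∎

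**Lemma A.2 (Contaminated products).** *Let $p_i$ be polynomials of degree at most $k<m$, and let $b_i,w_i$ be constants. Let $e_{il}$ be independent and centred, with variances at most $(m-k)\varsigma^2$. Put*

$$V=\max_i\sum_{j=1}^k\frac{|p_i^{(j)}(b_i)|\,\varsigma^j}{\sqrt{j!}}.$$

*If $md\le\varsigma$, then*

$$\mathbb E\sup_{|d_{il}|\le d}\Big|\frac1N\sum_iw_i\big\{p_i[(b_i+e_{il}+d_{il})_{l\le m}]-p_i(b_i)\big\}\Big|\le V\Big(\frac1N\sum_iw_i^2\Big)^{1/2}\Big(\frac1{\sqrt N}+\frac{2md}{\varsigma}\Big).$$

*Proof.* Expanding the products gives

$$p[b+e_1,\dots,b+e_m]=\sum_jp^{(j)}(b)\,U_j(e)/j!.$$

Let $s^2=(m-k)\varsigma^2$, and write $e_S=\prod_{l\in S}e_l$. These products are orthogonal, and $\mathbb Ee_S^2\le s^{2|S|}$. Since $\binom mj\ge(m-k)^j/j!$ for $j\le k$,

$$\|U_j(e)\|_{L^2}\le\binom mj^{-1/2}s^j\le\sqrt{j!}\,\varsigma^j.$$

When all $d_{il}=0$, the expressions in braces are therefore independent and centred, with standard deviations at most $V$. This gives the first term of the bound.

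For the contamination, write

$$U_j((e_l+d_l)_l)-U_j(e)=\binom mj^{-1}\sum_{1\le|S|\le j}d_S\sum_{S'\cap S=\emptyset,\ |S'|=j-|S|}e_{S'}.$$

The inner sum has at most $\binom mj$ terms, so its $L^2$ norm is at most $\binom mj^{1/2}s^{j-|S|}$. The expected supremum of the absolute difference is therefore at most

$$\binom mj^{-1/2}s^j\{(1+d/s)^m-1\}\le\sqrt{j!}\,\varsigma^j\,\frac{2md}{\varsigma}.$$

Summing over $j$ and $i$ gives the second term. ∎

**Lemma A.3 (Upper bounds).** *Let $\bar w=(NT)^{-1}\sum w_{it}$. Put $\mathcal E=ME_k$ under choice (a), and $\mathcal E=(b_*+\eta)/\tau$ under choice (b). Outside an event of probability $O(N^{-4})$,*

$$|\hat I-I|\le\bar w\,\mathcal E+Z,\qquad\text{where } Z\ge0 \text{ and } \mathbb EZ=o(\mathcal E).$$

*Proof.* Condition on $X$ and on the returns in blocks I–III and $0$. Apply Lemma A.2 at each date with

$$b_i=a_{it}'\theta_i,\qquad e_{il}=a_{it}'\Gamma_{il}\varepsilon_{i(l)},\qquad d=N^\epsilon\delta.$$

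We have $\delta/\varsigma\asymp N^{-1/2}$, and the mean of $w_{it}^2$ is bounded w.o.p. So, outside the exceptional event of Proposition 1, $\hat I$ differs from $(NT)^{-1}\sum w_{it}p_{it}(a_{it}'\theta_i)$ by a quantity with mean at most $VN^{-1/2+2\epsilon}$. It remains to bound $V$ and the approximation error.

*Choice (a).* The approximation error is at most $ME_k$. By (F1) and Cauchy's estimate, $|p^{(j)}(b)|/j!\le2\cdot5^kM^{1-j}$ for $|b|\le M$. Since $k\varsigma^2\le Ch_{NT}$,

$$V\le2Mk\,(Ch_{NT})^{k/2}\le N^{(1-\eta)/2+o(1)}.$$

As $E_k\ge c/\log N$, the claim follows for small $\epsilon$.

*Choice (b).* For $s\in[0,1]$, the function $H(\cdot+s)-H(\cdot)$ is bounded by $2$ on $\mathbb R$. By (F2), so is its derivative. Averaging over $s$ gives $|H'|\le4$, and (F2) then gives $|H^{(j)}|\le4$ for all $j\ge1$.

Put $H_\tau(b)=H(\tau b)/\tau$. By Proposition 1 and the sub-Gaussian tail bound, with probability $1-O(N^{-4})$,

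$$\tau|a_{it}'(\hat\theta_{i0}-\theta_i)|\le C\sqrt m\,L=CL^{7/2}=:\varrho\qquad\text{for all } i,t.$$

At $b=a_{it}'\theta_i$, Taylor's theorem gives

$$|p_{it}^{(j)}(b)-H_\tau^{(j)}(b)|\le4\tau^{j-1}\frac{\varrho^{k+1-j}}{(k+1-j)!},\qquad0\le j\le k.$$

Since $\varrho=o(k)$, the fraction is at most $2^{-k/2}$ for $j\le k/2$. For $j>k/2$ it is at most $e^\varrho\le e^{2\varrho j/k}$. Thus the approximation error is at most $(b_*+\eta+o(1))/\tau$, and $|p_{it}^{(j)}(b)|\le8\tau^{j-1}e^{2\varrho j/k}$ for $j\ge1$. By the Cauchy–Schwarz inequality,

$$V\le8\tau^{-1}\sqrt k\,\exp\big(\tfrac12\tau^2\varsigma^2e^{4\varrho/k}\big)=\tau^{-1}N^{(1-\eta)/2+o(1)}.$$

The claim again follows for small $\epsilon$. ∎

**Lemma A.4 (Priors for long panels).** *Fix $\eta\in(0,1)$ and let $A_1=\sqrt{\log N}\coth\eta$. For large $N$ there are probability measures $\mu_0,\mu_1$ on $[-A_1,A_1]$ with*

$$\int|b|\,d(\mu_1-\mu_0)\sim\frac{\eta}{(1+\eta)\sinh\eta}\cdot\frac{2b_*}{\sqrt{\log N}}.$$

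*For $a\in[0,1]$, the mixture $\mu_a=(1-a)\mu_0+a\mu_1$ has second moment at least $c$, and $|d(\mu_1-\mu_0)/d\mu_a|\le L$. Moreover,*

$$\Big|\int\Phi\phi\,d(\mu_1-\mu_0)\Big|\le N^{-(1+\eta)/2}\int\Phi\,d\mu_a \tag{A.4}$$

*whenever $\Phi(b)=\exp(by-\vartheta b^2/2)$ with $y\in\mathbb R$ and $\vartheta\in[0,1]$, and $\phi$ is analytic and bounded by one on the disc $|b|\le A_1$.*

*Proof.* Take $\nu_0,\nu_1$ from (F4) with $A=\sqrt{\log N}/\sinh\eta$ and $k=\lceil(1+\eta)\log N/\eta\rceil$. Let $\nu_*$ be uniform on $\lceil2A_1\rceil+1$ equally spaced points of $[-A_1,A_1]$, including the endpoints. Set

$$\mu_j=(1-3/L)\nu_j+(\nu_0+\nu_1+\nu_*)/L.$$

The gap follows from (3). The second-moment and density bounds follow from the last term of this mixture.

Let $\Phi_*$ be the maximum of $\Phi$ on $[-A_1,A_1]$. The ellipse in (F3) has semi-axes $A_1$ and $\sqrt{\log N}$. Inside it,

$$|\Phi(b)|=\Phi(\operatorname{Re}b)\,e^{\vartheta(\operatorname{Im}b)^2/2}\le\sqrt N\,\Phi_*.$$

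By (F3) and moment matching, the left side of (A.4) is at most $4\eta^{-1}N^{-1/2-\eta}\Phi_*$.

The maximum $\Phi_*$ is attained at an endpoint or at a stationary point. In either case some grid point has $\Phi\ge e^{-1/8}\Phi_*$. Hence $\int\Phi\,d\mu_a\ge c\,\Phi_*/(LA_1)$, and (A.4) follows. ∎

**Lemma A.5 (A latent common regressor).** *Let $h_{NT}\to0$, $\sigma^2\asymp N/T$ and $0\le s\le C/N$. Let $z\in\mathbb R^T$ satisfy $\sigma\|z\|\to1$. Suppose that*

$$R_i=\beta_iu+\varepsilon_i,\qquad\beta_i=(1-\eta)\sigma b_i,\qquad i=1,\dots,N,$$

*where $u\sim N(z,sI_T)$, $\varepsilon_i\sim N(0,I_T)$ and $b_i\sim\mu_a$ are independent. Let $\mathbb P_a$ be the law of $R=(R_1,\dots,R_N)$. Then $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\to0$.*

*Proof.* *Step 1: individual scores.* Let $\ell=d(\mu_1-\mu_0)/d\mu_a$ and $g_i=\mathbb E_a[\ell(b_i)\mid R,b_{-i}]$. The score of $\mathbb P_a$ with respect to $a$ is $\mathbb E_a[\sum_ig_i\mid R]$. Therefore

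$$2\,\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le\int_0^1\mathbb E_a\Big|\sum_ig_i\Big|\,da. \tag{A.5}$$

All bounds below are uniform in $a$.

Put $B=\sum_j\beta_j^2$ and $B_i=B-\beta_i^2$. Given $(R_{-i},b_{-i})$, the vector $u$ is $N(z_i,s_iI_T)$, where

$$s_i=\frac{s}{1+sB_i},\qquad z_i=\frac{z+s\sum_{j\ne i}\beta_jR_j}{1+sB_i}.$$

Up to a constant, the conditional log-likelihood of the value $\beta_i=\beta$ is thus

$$-\frac T2\log(1+s_i\beta^2)-\frac{\|R_i\|^2-2\beta z_i'R_i+\beta^2\|z_i\|^2}{2(1+s_i\beta^2)}. \tag{A.6}$$

*Step 2: approximation by independent statistics.* We have $\beta_i\prec\sigma$, $B-\mathbb EB\prec\sqrt N\sigma^2$, $\mathbb EB\ge cN\sigma^2$, and $sB\le Ch_{NT}$. The unit vector $p=(\beta_i/\sqrt B)_i$ therefore has entries $O_\prec(N^{-1/2})$. If $B=0$, let $p$ be any unit vector.

Given the sensitivities, the cross-sections of $R$ are independent over time, with covariance matrix $I+sBpp'$. We may therefore represent

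$$R_i=\beta_iz+p_i(\zeta-\Xi'p)+\Xi_i.$$

Here $\zeta\sim N(0,(1+sB)I_T)$, and $\Xi$ is an independent $N\times T$ standard normal matrix with rows $\Xi_i'$. Define $\bar s=s/(1+sB)$ and

$$\bar z=\frac{z+s\sum_j\beta_jR_j}{1+sB}=z+\bar s\sqrt B\,\zeta,\qquad \mathcal I=\|z\|^2+\frac{Ts^2\,\mathbb EB}{1+s\,\mathbb EB}.$$

The second term of $\mathcal I$ is $O(\log N)=o(T/N)$, so $\sigma^2\mathcal I\to1$.

Gaussian tail bounds give

$$\|R_i\|^2=T+O_\prec(\sqrt T),\qquad\|\zeta\|^2=(1+sB)T+O_\prec(\sqrt T),\qquad z'\zeta\prec1/\sigma.$$

Since $\bar s\sqrt B\prec\sigma/\sqrt N$, it follows that

$$\bar z'z=\|z\|^2+O_\prec(N^{-1/2}),\qquad \|\bar z\|^2=\|z\|^2+Ts\bar sB+O_\prec(N^{-1/2})=\mathcal I+O_\prec(N^{-1/2}).$$

The variables $\xi_i=\bar z'\Xi_i/\|\bar z\|$ are i.i.d. standard normal and independent of the sensitivities. Also $\bar z'\Xi'p\prec1/\sigma$. Put $Y_i=\mathcal I\beta_i+\sqrt{\mathcal I}\,\xi_i$. Then

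$$\begin{aligned}(\bar z-\bar s\beta_iR_i)'R_i&=\beta_i\big\{\bar z'z+\bar s(\|\zeta\|^2-\|R_i\|^2)\big\}+\|\bar z\|\xi_i+p_i(z'\zeta-\bar z'\Xi'p)\\&=Y_i+O_\prec(N^{-1/2}/\sigma).\end{aligned}$$

Finally, $z_i=(1+O_\prec(1/T))(\bar z-\bar s\beta_iR_i)$ and $\bar s\beta_iR_i\prec N^{-1/2}$. Hence

$$z_i'R_i=Y_i+O_\prec(N^{-1/2}/\sigma),\qquad\|z_i\|^2=\mathcal I+O_\prec(N^{-1/2}/\sigma). \tag{A.7}$$

*Step 3: summing the scores.* Let $\beta=(1-\eta)\sigma b$ with $b$ complex and $|b|\le A_1$. Then $s_i\beta^2\prec1/T$. Up to a constant, (A.6) equals

$$\beta z_i'R_i-\tfrac12\beta^2\|z_i\|^2+\tfrac12s_i\beta^2(\|R_i\|^2-T)+O_\prec(1/T).$$

By (A.7), this is $\beta Y_i-\beta^2\mathcal I/2+O_\prec(N^{-1/2})$, uniformly on the disc.

The conditional likelihood is therefore proportional to $\Phi_i(b)(1+\phi_i(b))$, where $\Phi_i=\exp(\beta Y_i-\beta^2\mathcal I/2)$ and $\phi_i$ is analytic with $\sup|\phi_i|\prec N^{-1/2}$. Lemma A.4 applies to $\Phi_i$ because $(1-\eta)^2\sigma^2\mathcal I\le1$ for large $N$. Define

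$$\tilde g_i=\frac{\int\Phi_i\,d(\mu_1-\mu_0)}{\int\Phi_i\,d\mu_a}.$$

By Bayes' rule, $g_i$ is the same ratio with $\Phi_i(1+\phi_i)$ in place of $\Phi_i$. So (A.4) gives

$$|\tilde g_i|\le N^{-(1+\eta)/2},\qquad g_i-\tilde g_i\prec N^{-1-\eta/2}.$$

The $\tilde g_i$ are independent. They are centred because $\Phi_i$ is the exact likelihood of $Y_i$. On the exceptional event we use $|g_i|\le L$. The right side of (A.5) is thus at most $N^{-\eta/2+o(1)}$. ∎

### Proof of Theorem 1

By passing to subsequences, we may assume that $h_{NT}$ converges in $[0,\infty]$.

*Upper bounds.* In each case $\mathcal E\asymp\psi_{NT}$ in Lemma A.3. Truncation makes the exceptional events negligible. By Proposition 1, replacing $f_t$ by $\hat f_t$ and $\alpha_i$ by $\hat\alpha_i$ changes the indices by $O_\prec(\delta+N^{-1/2})$. By Assumption 5, this is smaller than $\psi_{NT}$ by a power of $N$. The bounds for the three indices follow.

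The error in the share is at most twice the sum of the three errors divided by the total index. The total index is bounded below by Lemma A.1.

*Lower bounds.* Fix the design and take Gaussian errors with $\operatorname{Var}(\varepsilon_{it})=\sigma_\varepsilon^2$. Choose the characteristic whose row of $\bar\Lambda$ has the largest norm. Under hypothesis $j\in\{0,1\}$, draw the corresponding coordinate $b_i$ of $\beta_i$ independently from a law $\mathsf m_j$ on $[-M,M]$. Set the other coordinates to zero, and put $\gamma_i=-\bar\Lambda_{-i}'\beta_i$.

The law of $X$ does not depend on these draws. By (2),

$$r_{it}-\rho_ir_{-i,t}-\alpha_i'x_{it}=\beta_i'\bar v_{-i,t}+\varepsilon_{it}.$$

Given $X$, the least-squares coefficients are sufficient. They are independent and distributed as $N(b_i,\sigma_i^2)$. W.o.p., $\sigma_i=(1+o(1))\sigma$ uniformly in $i$, for a deterministic $\sigma\asymp\sqrt{N/T}$. For $K_x=1$, $\sigma^2=\sigma_\varepsilon^2N/(T\omega_{\rm obs})$.

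Let $\sigma_0=(1-\eta)\sigma$, and let $\chi^2$ be the divergence between $\mathsf m_1*N(0,\sigma_0^2)$ and $\mathsf m_0*N(0,\sigma_0^2)$. Adding independent noise cannot increase total variation. So the conditional laws of the data under the two hypotheses satisfy $\mathrm{TV}\to0$ whenever $N\chi^2\to0$. We choose the priors as follows.

- If $h_{NT}\to\infty$, use (F4), scaled by $\sigma_0$, with $A=M/\sigma_0$ and $k=\lfloor(1+\eta)\log N/\log h_{NT}\rfloor$. Then $A^2=o(\log N)$ and $eA^2/(k+1)\le h_{NT}^{-1+o(1)}$. Hence $\chi^2\le N^{-1-\eta+o(1)}$.
- If $h_{NT}$ has a finite positive limit, then $A^2=O(\log N)$. The same construction with $k=\lceil C\log N\rceil$ gives $\chi^2\le N^{-2}$ for large $C$.
- If $h_{NT}\to0$, use Lemma A.4, scaled by $\sigma_0$. The support has radius $O(\sqrt{h_{NT}})$ and so lies in $[-M,M]$. Taking $\phi=1$ and $\vartheta=1$ in (A.4) gives $\chi^2\le N^{-1-\eta}$.

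Let $m_j=\int|b|\,d\mathsf m_j$. In each case $m_1-m_0\ge c\,\psi_{NT}$.

Suppose that, given $X$, a target is within $O(N^{-1/2})$ in mean of a number $t_j$ under hypothesis $j$. Integrate the inequality $|\hat t-t_0|+|\hat t-t_1|\ge|t_1-t_0|$ against the minimum of the two densities. Every estimator then has average conditional error at least

$$\tfrac12|t_1-t_0|(1-\mathrm{TV})-O(N^{-1/2}), \tag{A.8}$$

and $N^{-1/2}=o(\psi_{NT})$.

For the market index, $t_j=\bar c\,m_j$, and Lemma A.1 bounds $\bar c$ below.

For the macro index, $t_j=\bar c^*m_j$, where $c_i^*=T^{-1}\sum_t|\lambda_i'f_t|$ and $\lambda_i'$ is the chosen row of $\bar\Lambda_{-i}$. Assumption 2 gives $\|\lambda_i\|/\Delta^2\le c_i^*\le\Delta^2$. So $\bar c^*$ is bounded below when $\|\bar\Lambda\|\ge1/\Delta$.

For the share,

$$t_j=\frac{\bar c\,m_j}{\mathrm{RII}^{\rm micro}+(\bar c+\bar c^*)m_j}.$$

By Lemma A.1, its derivative in $m_j$ is bounded below on $[0,M]$.

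Averaging (A.8) over $X$ proves the three lower bounds. Finally, $\psi_{NT}\to0$ if and only if $\liminf\log T/\log N\ge1$. ∎

### Proof of Theorem 2

In both cases $h_{NT}\to\infty$. Put $k_\pm=\lfloor(1\pm\eta)\log N/\log h_{NT}\rfloor$. Since $\bar w=\bar c$, Lemmas A.1 and A.3 give an upper bound for $\mathcal R$. Inequality (A.8), with $t_j=m_j$ and $m_1-m_0=2ME_{k_+}$, gives a lower bound. Whether or not the design is known,

$$(1-o(1))ME_{k_+}\le\mathcal R\le(1+o(1))ME_{k_-}.$$

In case (i), $\log N/\log h_{NT}\to1/(1-a)$. For small $\eta$ and large $N$, both $k_\pm$ lie in $\{2j,2j+1\}$, which proves the claim. In case (ii), $k_\pm\to\infty$. Apply (3) and let $\eta\to0$. ∎

### Proof of Theorem 3

Write $\sigma^2=\sigma_\varepsilon^2N/(T\omega)$, where $\omega$ is $\omega_{\rm obs}$ or $\omega_{\rm lat}$ as appropriate.

*Upper bounds.* With latent factors, use the second regression in Proposition 1. With known design, regress $r_{it}-\rho_ir_{-i,t}-\alpha_ix_{it}$ on $(f_t,y_{it})$ in each block. By (A.1), this gives the same expansion with no remainder and with $\omega_{\rm obs}$ in place of $\omega_{\rm lat}$.

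Since $n(m-L^4)\sim T$, the choice $\varsigma=(1+\eta)\sigma$ is admissible in both cases. Lemmas A.1 and A.3 bound the error by

$$(1+o(1))\frac{(b_*+\eta)(1+\eta)\,\sigma}{\sqrt{(1-\eta)\log N}}.$$

*Lower bound with observed factors.* Apply (A.8) with $t_j=m_j$ and the third pair of priors in the proof of Theorem 1. The error is at least

$$(1-o(1))\frac{(1-\eta)\eta}{(1+\eta)\sinh\eta}\cdot\frac{b_*\sigma}{\sqrt{\log N}}. \tag{A.9}$$

*Lower bound with latent factors.* Let $f_t^0$ and $\alpha^0$ be the reference values, and take Gaussian errors with $\operatorname{Var}(\varepsilon_{it})=\sigma_\varepsilon^2$. Draw $f_t\sim N(f_t^0,N^{-1/2}I)$ independently over $t$. Draw $\beta_i$ as in Lemma A.5, with $a=0$ or $a=1$, and set

$$\alpha_i=\alpha_i^0+\frac{\beta_i}{N-1},\qquad\gamma_i=-\frac{\beta_i\,\Lambda'\iota}{N-1}.$$

These parameters satisfy Assumptions 2–4 w.o.p. Estimators can be truncated to $[0,M]$, so the remaining prior mass is negligible.

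The data are equivalent to $X$ together with

$$R_{it}=\frac{r_{it}-\rho_ir_{-i,t}-\alpha_i^0x_{it}}{\sigma_\varepsilon}=\beta_iu_t+\frac{\varepsilon_{it}}{\sigma_\varepsilon},\qquad u_t=\frac{\iota'v_t}{(N-1)\sigma_\varepsilon}.$$

Given $X$, the vector $u$ is $N(z,sI_T)$, where $z=\mathbb E[u\mid X]$ and

$$s=\frac{\iota'\Lambda(\sqrt N\,I+\Lambda'\Sigma^{-1}\Lambda)^{-1}\Lambda'\iota}{(N-1)^2\sigma_\varepsilon^2}=\frac{\omega_{\rm obs}-\omega_{\rm lat}+o(1)}{N\sigma_\varepsilon^2}.$$

The coordinates of $z$ are i.i.d. centred normal, with variance $\operatorname{Var}(u_t)-s=(\omega_{\rm lat}+o(1))/(N\sigma_\varepsilon^2)$. Hence $\sigma\|z\|=1+o(1)$ w.o.p.

By Lemma A.5, the conditional laws of the data under the two hypotheses satisfy $\mathrm{TV}\to0$. Inequality (A.8) then gives (A.9) with $\omega=\omega_{\rm lat}$. Letting $\eta\to0$ in the upper and lower bounds completes the proof. ∎
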